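# PAC-Bayesian Generalization Bound for Multi-class Votes with Hesitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to transfer a PAC-Bayes bound from a Gibbs classifier to a deterministic vote, when the loss is valued and asymmetric and the vote may hesitate between classes. Let $\varepsilon=(KL+\ln(e/\delta))/n$. For every loss matrix and all posteriors at once, a vote whose class weights are fitted on the training sample has risk at most the Gibbs risk plus $O(\varepsilon^{1/3})$. There is no factor 2 and no validation sample. If hesitating is cheaper than tossing a coin by a margin $\beta>\varepsilon^{1/3}$, the excess falls to $O(\varepsilon\beta^{-2}\ln(e\beta^3/\varepsilon))$. For a fixed number of classes we prove that both rates are optimal, logarithm included, among all votes fitted on the training vote shares. We also give an efficient procedure that computes the vote and its bound.

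## 1 Introduction

The PAC-Bayes theorem (McAllester, 1999; Seeger, 2002) bounds the risk of a Gibbs classifier, which consults a random voter for each prediction. Benabbou and Lang (2017) stated it for valued asymmetric losses, with extra predicted classes such as "unclassified" or a hesitation between two labels. Adams et al. (2024) gave a sharper bound of the same kind.

In practice one often deploys a vote instead. For the (0-1) loss, the majority vote has at most twice the Gibbs risk (Langford and Shawe-Taylor, 2002). Second-order bounds improve this when the voters' errors are weakly correlated (Lacasse et al., 2006; Masegosa et al., 2020). Margin bounds (Schapire et al., 1998; Langford et al., 2001; Biggs and Guedj, 2022) pay about $\sqrt\varepsilon/\gamma$ at margin $\gamma$, and this cannot be avoided in general (Grønlund et al., 2019). Averaged over the threshold of a binary vote, they give the Gibbs risk plus about $\gamma+\sqrt\varepsilon/\gamma$, hence $\varepsilon^{1/4}$.

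Can a deterministic vote inherit the Gibbs bound itself, and does the option to hesitate help? We know of no earlier treatment of this question. We show that (*i*) a vote fitted on the training sample inherits the bound at an additive price of order $\varepsilon^{1/3}$, (*ii*) hesitation that beats a coin toss lowers the price to order $\varepsilon\ln(1/\varepsilon)$, below the usual $\sqrt\varepsilon$ width of the Gibbs bound, and (*iii*) these prices, and the transition between them, are optimal.

The closest result to (*ii*) is due to Bousquet and Zhivotovskiy (2021). They obtain fast rates against the best classifier of a binary VC class by abstaining where two classifiers disagree. We borrow that idea, but our benchmark is an arbitrary data-dependent posterior, seen only through its vote shares. Freund et al. (2004) studied an abstaining vote for exponential weights. We also use the sampling of voters from the margin literature, PAC-Bayesian chaining (Audibert and Bousquet, 2007), and rounding by exponential clocks (see Buchbinder et al., 2013).

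The sample consists of $n$ i.i.d. examples $(x_j,y_j)$ with labels in $Y$. We write $Pf$ and $P_nf$ for the true and empirical means of a function $f(x,y)$. The predicted classes form a finite set $C\supseteq Y$, and the loss $\mathrm Q:C\times Y\to[0,1]$ satisfies $\mathrm Q(y,y)=0$. The real and empirical risks of a classifier are $R$ and $\tilde R$. The voters $h\in H$ take values in a set $A$ with $Y\subseteq A\subseteq C$ and $|A|=m\ge2$. Classes in $C\setminus A$ are reserved for the vote.

A prior $\mathfrak B$ on $H$ and $\delta\in(0,1)$ are fixed in advance. For a posterior $\mathfrak Q$, the vote shares, the Gibbs risk and the complexity are

$$v_a(x)=\mathfrak Q\{h:h(x)=a\},\qquad R(\mathfrak Q)=P\sum_{a\in A}v_a(x)\mathrm Q(a,y),\qquad \varepsilon=\frac{KL(\mathfrak Q\|\mathfrak B)+\ln(e/\delta)}{n}.$$

The empirical Gibbs risk $\tilde R(\mathfrak Q)$ is defined with $P_n$. A *vote* is a classifier $x\mapsto\phi(v(x))\in C$.

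The *hesitation advantage* of $\mathrm Q$ is the largest $\beta\in[0,1]$ such that each pair $a,b\in A$ has a distribution $\sigma_{ab}$ on $C$ with

$$E_{c\sim\sigma_{ab}}\Big[\mathrm Q(c,y)+\beta|\mathrm Q(c,y)-\mathrm Q(a,y)|+\beta|\mathrm Q(c,y)-\mathrm Q(b,y)|\Big]\le\frac{\mathrm Q(a,y)+\mathrm Q(b,y)}2\quad\forall y\in Y.\tag1$$

A fair coin between $a$ and $b$ satisfies (1) with $\beta=0$, so the advantage is always defined.

Our main example is the *standard loss* with parameter $d$. Here $A=Y$ carries the (0-1) loss. In addition $C$ contains a class "unclassified" of cost $d$, or all hesitations $\{a,b\}$, which cost $d$ if $y\in\{a,b\}$ and 1 otherwise, or both. Then $\beta=\max(\frac12-d,0)$. This value is attained by the extra class or by the coin, and adding the inequalities (1) for $y=a$ and $y=b$ shows that it is the largest.

No vote fixed in advance can match the Gibbs risk in general. Let $C=Y=\mathbb Z_m$ and $\mathrm Q(c,y)=\mathbf 1\{y=c+1\}$. At uniform shares the Gibbs cost is $1/m$, while every class costs 1 on some label, so even the factor 2 fails. For the standard loss with $d\ge\frac14$ and shares $(\frac78,\frac18)$, every predicted class exceeds the Gibbs cost by at least $\frac18$ on some label. The vote must therefore be fitted. The price of fitting it will be

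$$\Delta(\varepsilon,\beta)=\begin{cases}\varepsilon^{1/3}&\text{if }\beta^3\le\varepsilon,\\[2pt]\dfrac{\varepsilon}{\beta^2}\ln\dfrac{e\beta^3}{\varepsilon}&\text{if }\beta^3>\varepsilon.\end{cases}\tag2$$

Section 2 proves the upper bound and Section 3 the lower bounds. Section 4 shows how to compute the vote. The notation $\lesssim$ hides factors that depend only on $m$, polynomially. We have not optimized them.

## 2 PAC-Bayes Generalization bound for Multi-class votes

Fix solutions $\sigma_{ab}$ of (1), with $\sigma_{aa}$ concentrated on $a$. By taking basic solutions we may assume that each has at most $m+1$ atoms. A *table* is a map $\chi:A^2\to C$ such that $\chi(a,b)$ is $a$, $b$ or an atom of $\sigma_{ab}$. There are at most $T=(m+3)^{m^2}$ tables.

Let $u$ be a positive probability vector on $A$. Its *winner* at shares $v$ is $W=\arg\max_a v_a/u_a$, with ties broken in a fixed order. Class $a$ trails the winner by the ratio

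$$r_a=\frac{v_W/u_W}{v_a/u_a}\in[1,\infty].$$

A second vector $u'$ defines $W'$ and $r'_a$ in the same way. For $\theta=(u,u',\chi)$, the *double vote* is

$$V_\theta(x)=\chi(W,W')\quad\text{at shares }v(x).$$

It holds two weighted plurality votes and uses the table when they disagree. Let $w(\theta)$ be the smallest coordinate of $u$ and $u'$.

For $\gamma\in(0,1]$ put $\omega_\gamma(r)=(1+(r-1)/\gamma)^{-1}$. This is nondecreasing in $\gamma$, and expanding the product shows that

$$\omega_\gamma(r)\,\omega_\gamma(r')\le\omega_\gamma(rr').\tag3$$

For given $(v,y)$, write $\ell(a,a')=\mathrm Q(\chi(a,a'),y)$, so that the double vote costs $L=\ell(W,W')$. Its *fragility* is

$$\Phi_{\theta,\gamma}(v,y)=\sum_{a,a'\in A}\omega_\gamma(r_ar'_{a'})^{3/2}\,|\ell(a,a')-L|+\gamma\sum_{a\in A}v_a|\mathrm Q(a,y)-L|.\tag4$$

The first sum counts near ties that would change the cost.

We approximate winners by polls. Given $u$, a precision $\gamma\in(0,1]$ and $0<w\le\min_au_a$, set

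$$\xi=\frac{\gamma^2}{100m},\qquad N_a=\Big\lceil\frac{u_a}{\xi w}\Big\rceil,\qquad k=\sum_aN_a\lesssim\frac1{\gamma^2w}.$$

A *poll* draws $k$ independent classes from $v$. Let $\hat s_a$ be the number of draws equal to $a$, divided by the quota $N_a$. The poll's winner is $\arg\max_a\hat s_a$. It belongs to the *shortlist* $S=\{a:(1+\gamma)\hat s_a\ge\max_b\hat s_b\}$.

**Lemma 1:** *For all shares $v$, $\Pr(W\in S)\ge\frac12$, and $\Pr(a\in S)\lesssim\omega_\gamma(r_a)^2$ for each $a\in A$.*

***Proof:*** Let $s_a=E\hat s_a=kv_a/N_a$. Since $\sum_aN_a\hat s_a=\sum_aN_a$, both $\max_a\hat s_a$ and $\max_as_a$ are at least 1. Rounding enlarges each quota by a factor of at most $1+\xi$, so

$$s_a\le(1+\xi)s_W/r_a,\qquad s_W\ge\tfrac12.$$

Since $N_a\ge1/\xi$, for $a\ne b$ the variance of $t\hat s_a-t'\hat s_b$ is at most $\xi(t^2s_a+t'^2s_b)$.

For $a\ne W$, the variable $(1+\gamma)\hat s_W-\hat s_a$ has mean at least $\gamma s_W/2$ and variance at most $6\xi s_W$. By Chebyshev's inequality it is negative with probability at most $48\xi/\gamma^2\le1/(2m)$. A union bound gives the first claim.

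For the second claim write $r=r_a$. It is trivial if $r\le1+4\gamma$. If $r=\infty$ then $a\notin S$ almost surely. In the remaining cases it suffices to show $\Pr(a\in S)\lesssim\gamma^2/(r-1)^2$.

Suppose $1+4\gamma<r\le64$. The variable $\hat s_W-(1+\gamma)\hat s_a$ has mean at least $s_W(r-1)/(2r)$ and variance at most $5\xi s_W$. Hence $\Pr(a\in S)\le40\xi r^2/(r-1)^2$, as required.

Suppose $64<r<\infty$. If $a\in S$ then $2\hat s_a\ge\max(\hat s_W,1)$, so $\hat s_a-\hat s_W/4\ge\frac14$. Take $e^\lambda=r/4$. Applying $e^{zt}-1\le t(e^z-1)$, valid for $t\in[0,1]$, to each draw gives

$$E\,e^{\lambda(\hat s_a-\hat s_W/4)/\xi}\le\exp\Big(\frac{s_a(e^\lambda-1)-s_W(1-e^{-\lambda/4})}{\xi}\Big)\le1,$$

because $s_ae^\lambda\le s_W/2$ and $e^{-\lambda/4}\le\frac12$. Since $1/(4\xi)\ge2+\gamma^{-2}$, Markov's inequality yields $\Pr(a\in S)\le(4/r)^{1/(4\xi)}\le16\gamma^2/r^2$. ∎

The next lemma is a known second-order PAC-Bayes inequality (compare Mhammedi et al., 2019), applied to tuples of voters. For $\psi:A^k\times Y\to[-1,1]$, let $E\psi$ denote the function of $(x,y)$ obtained by drawing the $k$ classes independently from $v(x)$.

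**Lemma 2:** *For fixed $\psi$, $\lambda\in(0,\frac12]$ and $\delta'>0$, with probability at least $1-\delta'$,*

$$\forall\mathfrak Q:\quad PE\psi\le P_nE\big[\psi+\lambda|\psi|\big]+\frac{k\,KL(\mathfrak Q\|\mathfrak B)+\ln(1/\delta')}{\lambda n}.$$

***Proof:*** Fix $h_1,\dots,h_k$ and let $f(x,y)=\psi(h_1(x),\dots,h_k(x),y)$. We have $e^{-z-z^2}\le1-z$ for $|z|\le\frac12$, so $Pe^{-\lambda f-\lambda^2|f|}\le e^{-\lambda Pf}$. Therefore $\exp\big(n\lambda(Pf-P_nf-\lambda P_n|f|)\big)$ has mean at most 1 over the sample. Average over $\mathfrak B^{\otimes k}$, apply Markov's inequality, and change measure to $\mathfrak Q^{\otimes k}$. The divergence between these two products is $k\,KL(\mathfrak Q\|\mathfrak B)$. ∎

The two lemmas give a margin bound with no term $\sqrt\varepsilon/\gamma$.

**Theorem 1:** *There is a constant $c_1=c_1(m)$ such that, with probability at least $1-\delta$, for all $\mathfrak Q$, all $\theta$ and all $\gamma\in(0,1]$,*

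$$R(V_\theta)-R(\mathfrak Q)\le\Gamma(\theta,\gamma):=\tilde R(V_\theta)-\tilde R(\mathfrak Q)+c_1P_n\Phi_{\theta,\gamma}+\frac{c_1\,\varepsilon}{\gamma^2w(\theta)}.\tag5$$

***Proof:*** We join the Gibbs classifier to the vote by a chain of polls. Let $\gamma_j=2^{-j}$ and $w=w(\theta)$, and choose $J\ge0$ with $\gamma_J\le\gamma<2\gamma_J$. All polls below are independent.

At a point $(x,y)$, let $L_{-1}$ be the cost of one random voter. For $0\le j\le J$, hold polls of precision $\gamma_j$ for $u$ and for $u'$, and let $L_j$ be the value of $\ell$ at their winners. Hold two more polls of precision $\gamma_J$, with shortlists $S$ and $S'$. Define

$$\psi_j=L_j-L_{j-1}\quad(0\le j\le J),\qquad\psi_{J+1}=\Big(\max_{S\times S'}\ell-L_J\Big)_+.$$

By Lemma 1, $(W,W')\in S\times S'$ with probability at least $\frac14$, independently of $L_J$. Thus $E(L-L_J)_+\le4E\psi_{J+1}$, and

$$R(V_\theta)-R(\mathfrak Q)\le\sum_{j=0}^JPE\psi_j+4PE\psi_{J+1}.\tag6$$

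We apply Lemma 2 to $\psi_j$ with $\lambda_j=\frac12(\gamma_J/\gamma_j)^{3/2}$ for $j\le J$, and with $\lambda_{J+1}=\frac12$. The function $\psi_j$ is determined by $(J,j)$, the table and the quotas of its polls. If it uses $k$ draws, these quotas form a composition of $k$ (of $k-1$ when $j=0$), so there are at most $2^k$ choices. Give each such function the confidence $\delta'=\delta\,4^{-k-J-1}/T$. These numbers sum to less than $\delta$. Hence, with probability at least $1-\delta$, all the inequalities hold together, for every $\mathfrak Q$, $\theta$ and $\gamma$.

Since $\psi_j$ uses $k\lesssim4^j/w$ draws, the complexity terms add up to

$$\lesssim\varepsilon\sum_{j=0}^{J+1}\Big(\frac{4^j}w+J\Big)2^{3(J-j)/2}\lesssim\frac{4^J\varepsilon}{w}\lesssim\frac{\varepsilon}{\gamma^2w}.$$

The empirical terms telescope. Their sum is $\tilde R(V_\theta)-\tilde R(\mathfrak Q)$ plus the empirical mean of

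$$E(L_J-L)+\sum_{j=0}^J\lambda_jE|\psi_j|+6E\psi_{J+1}.\tag7$$

It remains to bound (7) by the fragility. Let $F_j=\sum_{a,a'}\omega_{\gamma_j}(r_ar'_{a'})^2|\ell(a,a')-L|$. Lemma 1, independence and (3) give $E|L_j-L|\lesssim F_j$ for $0\le j\le J$. They also give

$$E\psi_{J+1}\le E\max_{S\times S'}|\ell-L|+E|L_J-L|\lesssim F_J.$$

Consecutive $\lambda_j$ differ by a bounded factor and $\lambda_0\le\gamma$. So (7) is $\lesssim\gamma E|L_{-1}-L|+\sum_{j\le J}\lambda_jF_j$. The first term is the second sum in (4). For the other, put $z=(r-1)/\gamma_J$ and split the following series at $2^i=1+z$:

$$\sum_{j\le J}\lambda_j\omega_{\gamma_j}(r)^2\le\sum_{i\ge0}\frac{2^{-3i/2}}{(1+2^{-i}z)^2}\lesssim(1+z)^{-3/2}\le\omega_\gamma(r)^{3/2}.$$

Thus (7) is $\lesssim\Phi_{\theta,\gamma}$. ∎

To show that some $\theta$ makes (5) small, we draw $\theta$ at random. Take $u$ and $u'$ uniform on the simplex and $\chi(a,b)\sim\sigma_{ab}$, all independent. Since $\Pr(\min_au_a>t)=(1-mt)_+^{m-1}$, the variable $w(\theta)$ has density at most $2m^2$. For given $(v,y)$, with $a,a'$ drawn independently from $v$, define

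$$G=E\,\mathrm Q(a,y),\qquad D=E\big[|\ell(a,a')-\mathrm Q(a,y)|+|\ell(a,a')-\mathrm Q(a',y)|\big].$$

The last expectation includes the table.

**Lemma 3:** *For all $(v,y)$, $\gamma\in(0,1]$ and $t>0$,*

$$E_\theta L\le G-\beta D,\qquad E_\theta\Phi_{\theta,\gamma}\lesssim\gamma D,\qquad E_\theta\big[\Phi_{\theta,\gamma}\mathbf 1\{w(\theta)\le t\}\big]\lesssim\gamma t.$$

*If the table is drawn with fair coins instead, the same holds with $\beta$ replaced by 0, and then $D\le2G$.*

***Proof:*** Classes with $v_a=0$ never win and contribute nothing to (4). Represent $u$ as a normalized vector of independent standard exponentials $e_a$. The winner is the first of the clocks $e_a/v_a$ to ring, so $W\sim v$. Likewise $W'\sim v$, independently, and (1) gives the first inequality.

For $b\ne a$ and $r\ge1$ we claim that

$$\Pr(W=a,\ r_b\in dr)\le v_av_b\,dr,\qquad\Pr(W=a,\ r_b\in dr,\ \min u\le t)\le m^2t\,dr.\tag8$$

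The density for clock $a$ ringing first at time $z$, and clock $b$ at time $rz$, is $v_av_bz\,e^{-z-(r-1)zv_b}$ in the variables $(z,r)$. Integration over $z$ gives the first bound.

For the second, $p=u_b/(u_a+u_b)$ is uniform on $[0,1]$ and independent of $u_a+u_b$ and of the other coordinates. On $\{W=a\}$ we have $r_b=v_ap/(v_b(1-p))$, so $dp\le p(1-p)\,dr$. Each coordinate of $u$ is below $z$ with probability at most $(m-1)z$, and hence so is $u_a+u_b$. Therefore

$$\Pr(\min u\le t\mid p)\le(m-2)(m-1)t+\frac{(m-1)t}{p(1-p)},$$

and (8) follows. We also have

$$\int_1^\infty\omega_\gamma(r)^{3/2}dr=2\gamma,\qquad\int_1^\infty\!\!\int_1^\infty\omega_\gamma(rr')^{3/2}dr\,dr'=\int_1^\infty\omega_\gamma(z)^{3/2}\ln z\,dz\lesssim\gamma.$$

Split the first sum in (4) according to whether one or both indices differ from the winners. With $a,a',b,b'$ independent of law $v$, the first bound in (8) gives

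$$E_\theta\Phi_{\theta,\gamma}\lesssim\gamma\,E\Big[|\ell(b,a')-\ell(a,a')|+|\ell(a,b')-\ell(a,a')|+|\ell(b,b')-\ell(a,a')|+|\mathrm Q(b,y)-\ell(a,a')|\Big].$$

The first difference has mean at most $2D$, by the triangle inequality through $\mathrm Q(a',y)$. The second is symmetric. Passing through $\ell(b,a')$ bounds the last two means by $4D$ and $3D$. This proves the second inequality.

For the third, repeat this computation on $\{\min u\le t\}$, bounding all cost differences by 1. Terms whose first index differs from $W$ use the second bound in (8). The other terms use $\Pr(\min u\le t)\le m^2t$. The event $\{\min u'\le t\}$ is symmetric.

The proof used only (1), so it applies to fair coins with $\beta=0$. In that case $D=E|\mathrm Q(a,y)-\mathrm Q(a',y)|\le2G$. ∎

The *fitted vote* $\hat V$ is $V_\theta$ for any pair $(\theta,\gamma)$ that minimizes $\Gamma$ to within $\varepsilon$. Its parameters are chosen from $\varepsilon$ and the training pairs $(v(x_j),y_j)$ alone.

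**Theorem 2:** *There is a constant $c_2=c_2(m)$ such that, for every loss matrix with hesitation advantage $\beta$,*

$$\Pr\Big(\forall\mathfrak Q:\ R(\hat V)\le R(\mathfrak Q)+c_2\,\Delta(\varepsilon,\beta)\Big)\ge1-\delta.\tag9$$

*With the same probability, and simultaneously, $R(\hat V)\le R(\mathfrak Q)+\tau\tilde R(\mathfrak Q)+c_2\,\Delta(\varepsilon,\tau)$ for all $\mathfrak Q$ and all $\tau\in[0,1]$.*

***Proof:*** By Theorem 1 it suffices to bound $\inf\Gamma$. Since $\Delta\ge\min(\varepsilon,1)$, we may assume $\varepsilon\le1/(4m^2)$. Draw $\theta$ in either of the two ways of Lemma 3, and let $\beta'$ be $\beta$ or 0 accordingly. The event $\Omega=\{w(\theta)>\varepsilon\}$ has probability at least $1-2m^2\varepsilon\ge\frac12$. Fix $\tau\in[0,1]$ and, on $\Omega$, take

$$\gamma(\theta)=c_0\max\big\{\tau,(\varepsilon/w(\theta))^{1/3}\big\}.$$

Here $c_0=c_0(m)\le1$ is small enough that $c_1E_\theta\Phi_{\theta,c_0\tau}\le\tau D/4$ for $\tau>0$, which Lemma 3 allows. Let $w_0=\min(1,\varepsilon/\tau^3)$, and note that $\varepsilon^{1/3}w_0^{2/3}\le\Delta(\varepsilon,\tau)$. We integrate the three parts of $\Gamma$ over $\Omega$.

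- The difference of empirical risks contributes at most $-\beta'P_nD+2m^2\varepsilon$.
- The fragility term contributes at most $\tau P_nD/4$ on $\{w(\theta)>w_0\}$. On $\{2^{-i-1}w_0<w(\theta)\le2^{-i}w_0\}$, monotonicity in $\gamma$ and Lemma 3 bound its contribution by $\lesssim(2^i\varepsilon/w_0)^{1/3}2^{-i}w_0$. The sum over $i\ge0$ is $\lesssim\varepsilon^{1/3}w_0^{2/3}$.
- Since $w(\theta)$ has bounded density, the last term contributes
$$\lesssim\int_0^{w_0}\Big(\frac\varepsilon w\Big)^{1/3}dw+\int_{w_0}^1\frac{\varepsilon}{\tau^2w}\,dw\lesssim\Delta(\varepsilon,\tau).$$

Hence, for a constant $c=c(m)$,

$$E_\theta\big[\Gamma(\theta,\gamma(\theta))\mathbf 1_\Omega\big]\le(\tau/4-\beta')P_nD+c\,\Delta(\varepsilon,\tau).\tag{10}$$

With the distributions $\sigma_{ab}$ and $\tau=\beta$, this gives $\inf\Gamma\le2c\,\Delta(\varepsilon,\beta)$. With fair coins, $P_nD\le2\tilde R(\mathfrak Q)$, and it gives $\inf\Gamma\le\tau\tilde R(\mathfrak Q)+2c\,\Delta(\varepsilon,\tau)$. ∎

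Theorem 2 compares the vote with the *real* Gibbs risk, so it can be added to any PAC-Bayes bound. Its second part needs no hesitation. It replaces the factor 2 by $1+\tau$ for every loss matrix, at a price $O(\varepsilon\ln(1/\varepsilon))$ for fixed $\tau>0$.

## 3 Optimality of the PAC-Bayes bound for votes

A *fitting rule* receives the pairs $(v(x_j),y_j)$, $j\le n$, and the value of $KL(\mathfrak Q\|\mathfrak B)$. It returns an arbitrary map $\phi$ from shares to $C$. The fitted vote is one such rule. The lower bounds hold for all of them, even if they know the prior and the data distribution. They do not cover methods that use a fresh sample or inspect individual voters.

Both proofs use the same construction. Fix $a,b\in A$, and let $z$ denote the share of $b$ when all voters answer $a$ or $b$. We specify finitely many *cells*, each with a share $z$, a label $y$ and a mass $\pi$. The cell consists of $\lceil4n\pi\rceil$ equally likely inputs, all with label $y$. Let $H$ be the set of all maps from inputs to $\{a,b\}$. Under the prior the values $h(x)$ are independent, and $h(x)=b$ with probability equal to the share of the cell of $x$.

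Our posteriors are product measures that agree with the prior on every sampled input. We add one input of mass zero, with prior share $e^{-K}$. Changing its share raises any divergence below $K$ to exactly $K$. A fitting rule returns the same $\phi$ for all these posteriors, so we may choose the posterior after seeing $\phi$. We call $R(\phi\circ v)-R(\mathfrak Q)$ the *excess*.

**Lemma 4:** *Consider a cell with $n\pi\ge1$ and $0<z<1$. With probability at least $1-1/(n\pi)$, its unsampled inputs have mass at least $\pi/2$. Moving their share from $z$ to $z'$ costs a divergence of at most $5n\pi(z'-z)^2/(z(1-z))$.*

***Proof:*** By Chebyshev's inequality the cell receives more than $2n\pi$ examples with probability at most $1/(n\pi)$. It has between $4n\pi$ and $5n\pi$ inputs. For each moved input, the Bernoulli KL divergence is at most the $\chi^2$ divergence. ∎

**Theorem 3:** *There are absolute constants $c,K_0>0$ with the following property. Take the standard loss with $d\in[\frac14,1]$, and let $K_0\le K\le n/K_0$. There are a data distribution and a prior such that, for every fitting rule,*

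$$\Pr\Big(\exists\mathfrak Q:\ KL(\mathfrak Q\|\mathfrak B)=K,\ \ R(\phi\circ v)\ge R(\mathfrak Q)+c\,\Delta(K/n,\beta)\Big)\ge\frac34.\tag{11}$$

***Proof:*** Put $\epsilon=K/n$ and $\tau=\max(\beta,\epsilon^{1/3})$. For $K_0\ge64$ we have $\tau\le\frac14$. We use only the labels $a$ and $b$. On these labels, each class of $C$ costs at least as much as one of the vectors

$$(0,1),\qquad(1,0),\qquad(\tfrac12-\tau,\tfrac12-\tau).$$

We replace the costs of each value of $\phi$ by such a vector, which can only lower the excess. A share is *of type $a$* if it receives $(0,1)$. Any other share costs at least $\frac14$ on label $a$.

For a small absolute constant $c'$, define

$$g=256\tau,\qquad\alpha=\frac{c'\epsilon}{\tau^2},\qquad I=\Big\lceil\frac1\tau\Big(1+\frac1{256}\ln\frac{\tau^3}\epsilon\Big)\Big\rceil,\qquad z_i=\frac{(1+g)^{i-I}}8,\qquad\pi_i=\frac\alpha{z_i}.$$

For $0\le i\le I$, put mass $\pi_i$ at share $z_i$. At $z_0$ the label is $a$. At every other $z_i$, a fraction $\frac12+\tau$ has label $b$ and the rest has label $a$. Since $gI\le320+\ln(\tau^3/\epsilon)$ and $1+1/g\le1/\tau$, the total mass is at most $8\alpha e^{gI}/\tau=O(c')$. We choose $c'$ so that it is below 1. The remaining mass has share 0 and label $a$, and its excess is nonnegative.

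The cell with share $z_i$ and label $a$ has mass between $\pi_i/4$ and $\pi_i$. For these cells the failure probabilities in Lemma 4 sum to at most

$$\frac4{n\alpha}\sum_iz_i\le\frac{\tau}{2c'K}\le\frac14$$

when $K_0$ is large. Assume that none fails. Moving the unsampled part of one such cell from $z_i$ to $z_{i+1}$ costs at most $6n\alpha g^2$, which is at most $K$ for small $c'$.

Before any move, the Gibbs cost at $z_i$, $i\ge1$, is $\frac12+\tau-2\tau z_i$. This share therefore contributes $2\tau\alpha$ to the excess if it is of type $a$, and at least $-2\tau\pi_i$ in any case. All the shares above $z_i$ together contribute at least $-2\tau\pi_i/g=-\pi_i/128$. The share $z_0$ contributes $-\alpha$ if it is of type $a$, and at least $\pi_0/8$ otherwise. There are three cases.

- All the $z_i$ are of type $a$. The excess is at least $\alpha(2\tau I-1)$.
- The share $z_0$ is not of type $a$. The excess is at least $\pi_0/8-\pi_0/128\ge\pi_0/128$.
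- The shares $z_0,\dots,z_i$ are of type $a$ and $z_{i+1}$ is not. Move the unsampled inputs with label $a$ from $z_i$ to $z_{i+1}$. Their mass is at least $\pi_i/8$. On them the cost of the vote rises by at least $\frac14$, and the Gibbs cost by at most $\frac18$. The excess becomes at least $\alpha(2\tau i-1)+\pi_i/128$.

By Bernoulli's inequality $\pi_i\ge8\alpha g(I-i)$, so $\pi_i/128\ge2\tau\alpha(I-i)$. In all three cases the excess is therefore at least

$$\alpha(2\tau I-1)\ge\frac{c'}{128}\,\frac{\epsilon}{\tau^2}\ln\frac{e\tau^3}{\epsilon}=\frac{c'}{128}\,\Delta(\epsilon,\beta).\qquad∎$$

The cube root is not special to the standard loss. Call $a,b\in A$ *tied* if there is a distribution $\eta$ on $Y$ such that both minimize $\sum_y\eta_y\mathrm Q(c,y)$ over $c\in C$, and their costs differ at some label in the support of $\eta$.

**Theorem 4:** *For any loss matrix with a tied pair, the conclusion of Theorem 3 holds with $(K/n)^{1/3}$ in place of $\Delta(K/n,\beta)$, and with $c$ and $K_0$ depending on the matrix.*

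***Proof:*** Let $r^*$ be the minimal expected cost under $\eta$. Let $\eta_*$ be the smallest positive $\eta_y$, and $q_*$ the smallest gap between distinct values of $\mathrm Q$. The support of $\eta$ contains a label $y_a$ at which $a$ is cheaper than $b$, and a label $y_b$ at which $b$ is cheaper than $a$.

Let $I=\lceil2(n/K)^{1/3}\rceil$ and $t=\eta_*q_*/32$. For $0\le i\le I$, give mass $\eta_y/(I+1)$ to the cell with share $z_i=\frac14+\frac i{2I}$ and label $y$. Then transfer mass $t/(I+1)$ from label $y_b$ to label $y_a$ at $z_0$, and in the opposite direction at $z_I$. The label distribution remains $\eta$, and the Gibbs risk is at most $r^*-tq_*/(I+1)$.

The failure probabilities in Lemma 4 sum to $O(I^2/n)=O(1/K)$, which is at most $\frac14$ for large $K_0$. Moving one cell to an adjacent share costs at most $7n/I^3\le K$.

Suppose all the classes $\phi(z_i)$ have the same costs on the support of $\eta$. Then the vote has risk at least $r^*$, and the excess is at least $tq_*/(I+1)$.

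Otherwise there are a label $y$ in the support and two adjacent shares at which the costs of $\phi$ on $y$ differ, by at least $q_*$. Before any move, the vote has risk at least $r^*-2t/(I+1)$. Move the unsampled inputs with label $y$ from the cheaper share to the other one. Their mass is at least $\eta_*/(4(I+1))$. Their Gibbs cost changes by at most $1/(2I)$, which is at most $q_*/2$ for large $K_0$. The excess becomes at least $(\eta_*q_*/8-2t)/(I+1)=2t/(I+1)$. ∎

**Corollary 1:** *(a) If any two classes of $A$ have different costs at every label, then either $\beta>0$ and the price of a vote is $O(\varepsilon\ln(1/\varepsilon))$, or some pair is tied and the optimal price is $\Theta(\varepsilon^{1/3})$.*

*(b) If $A=C$ and no class has cost 0 at every label, then the optimal price is $\Theta(\varepsilon^{1/3})$.*

***Proof:*** (a) For $a\ne b$ consider

$$\max_\eta\min_{c\in C}\sum_y\eta_y\Big(\mathrm Q(c,y)-\frac{\mathrm Q(a,y)+\mathrm Q(b,y)}2\Big)\le0.$$

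If this value is 0, a maximizer $\eta$ ties $a$ and $b$. If it is negative for every pair, the minimax theorem gives distributions $\sigma_{ab}$ that beat the fair coin strictly at every label, so $\beta>0$.

(b) The function $\eta\mapsto\min_c\sum_y\eta_y\mathrm Q(c,y)$ vanishes at the vertices of the simplex and is positive inside, so it is not linear. Hence two distinct rows attain the minimum at some interior point, and they are tied.

Theorems 2 and 4 now give the rates. ∎

Part (b) shows that hesitation improves the rate only when it is reserved for the vote. We have not determined the best dependence on $m$, nor the rate for the degenerate matrices that have $\beta=0$ and no tied pair.

## 4 PAC-Bayes Vote Bound Estimation

For fixed $\beta$, condition (1) is a linear program for each pair, with $|C|$ variables and $|Y|$ inequalities. Its feasibility is monotone in $\beta$. Bisection therefore finds the advantage to any accuracy, together with the distributions $\sigma_{ab}$. Section 2 applies to any feasible $\beta$.

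The criterion $\Gamma$ is not convex, but random search suffices. Suppose $\varepsilon\le1/(4m^2)$ and take $\tau=\beta$. Draw $\theta$ as in the proof of Theorem 2, conditionally on $\Omega$. By (10), $\Gamma(\theta,\gamma(\theta))$ has mean at most $M=2c\,\Delta(\varepsilon,\beta)$, where we may take $c\ge1$. Since $\Gamma\ge-1$, Markov's inequality gives

$$\Pr(\Gamma\le2M)\ge\frac{M}{1+2M}\ge\frac1{3n}.$$

The best of $\lceil3n\ln(1/\delta')\rceil$ draws thus attains the rate (2) with probability at least $1-\delta'$. Given the training shares, each draw is evaluated in $O(nm^2)$ operations. Theorem 1 is uniform in $\theta$, so the bound is valid for whichever draw is kept, and the resulting classifier is deterministic.

Finally, let $q_1<\dots<q_s$ be the values of the loss, and let $\tilde\kappa(\mathfrak Q)$ be their empirical frequencies under the Gibbs classifier. Benabbou and Lang (2017) show that, with probability at least $1-\delta$, every $R(\mathfrak Q)$ is at most the value of the convex program

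$$\tilde r(\mathfrak Q)=\max\Big\{q^Tp\ :\ p\ge0,\ \sum_ip_i=1,\ n\sum_i\tilde\kappa_i\ln\frac{\tilde\kappa_i}{p_i}\le KL(\mathfrak Q\|\mathfrak B)+\ln\frac{\binom{n+s-1}{s-1}}{\delta}\Big\}.$$

Together with Theorem 1, this gives a computable bound for the deterministic vote:

$$\Pr\Big(\forall\mathfrak Q,\theta,\gamma:\ R(V_\theta)\le\tilde r(\mathfrak Q)+\Gamma(\theta,\gamma)\Big)\ge1-2\delta.\tag{12}$$

For the fitted vote, the added term $\Gamma$ is at most of order $\Delta(\varepsilon,\beta)$.

## References

[1] R. Adams, J. Shawe-Taylor and B. Guedj. Controlling multiple errors simultaneously with a PAC-Bayes bound. In NeurIPS, 2024.

[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. Journal of Machine Learning Research, 8, 2007.

[3] L. Benabbou and P. Lang. PAC-Bayesian generalization bound for multi-class learning. NIPS workshop paper, 2017.

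[4] F. Biggs and B. Guedj. On margins and derandomisation in PAC-Bayes. In AISTATS, 2022.

[5] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. Information and Inference, 10(4), 2021.

[6] N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In STOC, 2013.

[7] Y. Freund, Y. Mansour and R. Schapire. Generalization bounds for averaged classifiers. Annals of Statistics, 32(4), 2004.

[8] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. In NeurIPS, 2019.

[9] A. Lacasse, F. Laviolette, M. Marchand, P. Germain and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In NIPS, 2006.

[10] J. Langford, M. Seeger and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. In ICML, 2001.

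[11] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In NIPS, 2002.

[12] A. Masegosa, S. Lorenzen, C. Igel and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In NeurIPS, 2020.

[13] D. McAllester. Some PAC-Bayesian theorems. Machine Learning, 37(3), 1999.

[14] Z. Mhammedi, P. Grünwald and B. Guedj. PAC-Bayes un-expected Bernstein inequality. In NeurIPS, 2019.

[15] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. Annals of Statistics, 26(5), 1998.

[16] M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. Journal of Machine Learning Research, 3, 2002.
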